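# The Predictive Value of Algebraic Constraints at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric AIC rests on a first order count: a correct model of codimension $q$ lowers the expected residual by $q$. Its derivation fails near degenerate configurations. We determine how much of the count survives, for models defined by polynomial equations and Gaussian noise of known covariance. If the true data lie on a variety of complex codimension $q$ and degree at most $k$, an explicit estimator lowers the expected residual by at least $0.4\,qk^{-2/q}$. This holds in any dimension, at every noise level and at every configuration, singular or not. In the worst case over such varieties, the bound is optimal within a factor $O(1+q^{-1}\log k)$, and within a factor 2.5 as $q\to\infty$ with $k^{1/q}$ bounded. For varieties of dimension $D$, the first order count can be guaranteed with error $o(\min(D,q))$ if and only if $\log k=o(\min(D,q))$. For many points on an unknown conic, the best worst-case squared error per point lies between 1.42 and 1.9 times the noise variance, whereas the count gives 1.

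**Keywords:** geometric AIC, expected residual, degeneracy, algebraic variety, minimax estimation

## 1. Introduction

### 1.1. Dimension Counting and Degeneracy

Kanatani (1998) judged a geometric model by its *expected residual*, the discrepancy between the corrected data and an independent repetition of the measurement. Suppose that the data have $M$ coordinates in all and that the model confines their true values to a set of dimension $D$. His calculation gives the value $M+D$, in units of the noise variance, against $2M$ for uncorrected data. A correct model is thus worth its codimension $q=M-D$.

The calculation treats the model as flat on the scale of the noise. However, the geometric AIC was introduced for data that may be degenerate, and there this assumption can fail at any noise level $\epsilon$.

*Example 1.* A pair of parallel lines at distance $2\epsilon$ is a conic. Even if the lines are known, one must guess which of them each point came from. We show in Section 6 that every estimator then has worst-case squared error at least $1.42\epsilon^2$ per point. The first order value is $\epsilon^2$.

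*Example 2.* Two concentric spheres in $\mathbb R^M$ with radii $\epsilon$ and $1.9\epsilon\sqrt M$ form a quartic hypersurface. Let the true point lie on the inner sphere. For large $M$, maximum likelihood almost always moves the datum to the outer sphere, with squared error about $3.6M\epsilon^2$. Ignoring the model gives $M\epsilon^2$.

So it is not clear that a correct constraint has any guaranteed value, especially in the high-dimensional space of all the data. We prove that it does. The guaranteed value is the codimension, discounted by the factor $k^{-2/q}$, where $k$ is the degree of the model.

The proof adds artificial *imaginary* noise to the data and uses all complex solutions of the constraint. These form a minimal surface, whose Gaussian integrals can be controlled without any curvature bound. The main difficulty is to recover a statement about the real coordinates alone, since passing to complex solutions doubles the dimension.

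### 1.2. Earlier Work

Kanatani (2004) discussed the small noise limit behind the geometric AIC. Butler and Levit (2007) computed second order risk expansions on smooth compact manifolds. Hansen and Sokol (2014) studied the risk of projection onto a closed set, which can be poor, as Example 2 shows. Donoho and Gavish (2014) compared singular value thresholding with the dimension count for low rank matrices. Usevich and Markovsky (2016) and González-Sanz et al. (2025) estimated algebraic sets at a fixed noise level, but not the true points on them.

For general real varieties, tube volume bounds are available (Lotz 2015; Basu and Lerario 2023). Their constants depend on the dimension, and the usual covering arguments bound the error only by a multiple of $D$. This guarantees no gain when $q$ is small compared with $D$. For finite sets, our main inequality follows, with constant 1, from the inequality of Stam (1959). Kane (2011) gave a dimension-free bound for the Gaussian surface area of polynomial threshold sets, which is close in spirit to our Proposition 1.

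We borrow several ideas. Imaginary noise was used for bias removal by Stefanski (1989). The form of our estimator comes from Stein (1981) and Leung and Barron (2006). The isotropic case of Proposition 1 is the monotonicity formula of Huisken (1990), with the moving center of Brendle and Hung (2017) and Zhu (2018). Inequality (9) also follows from Klartag (2018). The steps that separate real from imaginary parts, namely the anisotropic case of Proposition 1 and Lemma 2, appear to be new.

## 2. Algebraic Models

### 2.1. Definition

Collect all the data in one vector

$$a=\bar a+\epsilon Z\in\mathbb R^M,$$

where $Z$ is standard Gaussian and $\epsilon$ is known. An *algebraic model* is an algebraic set $V\subset\mathbb C^M$ whose irreducible components all have complex dimension $D<M$. Its *codimension* is $q=M-D$, and its *degree* is the sum of the degrees of its components. We assume throughout that the model is correct: $\bar a\in V\cap\mathbb R^M$.

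Invertible linear maps preserve dimension and degree. Hence any known positive definite noise covariance reduces to this case, and we set $\epsilon=1$ in the proofs.

### 2.2. Gain of a Model

Let $\hat a$ be an estimator of $\bar a$, and let $a^*$ be an independent copy of $a$. The expected residual is

$$E\|a^*-\hat a\|^2/\epsilon^2=M+E\|\hat a-\bar a\|^2/\epsilon^2 .$$

The *gain* of $V$ is the largest reduction from $2M$ that can be guaranteed:

$$\Gamma(V)=M-\inf_{\hat a}\ \sup_{\bar a\in V\cap\mathbb R^M}E\|\hat a-\bar a\|^2/\epsilon^2 .$$

Let $\Gamma(D,q,k)$ be its infimum over all models of dimension $D$, codimension $q$ and degree at most $k$. By scaling, this does not depend on $\epsilon$. Below, $c$ and $C$ denote positive absolute constants.

**THEOREM 1** *For all $D\ge0$ and $q,k\ge1$,*

$$\Gamma(D,q,k)\ge\frac{3}{e^2}\,q\,k^{-2/q}.$$

Note that $3/e^2=0.406\ldots$ and that $D$ does not appear on the right. For models of moderate degree, the constant improves to 1.

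**THEOREM 2** *Let $n=\min(D,q)\ge1$. If $\log k\le cn$, then*

$$\Gamma(D,q,k)\ge q-Cn\Big(\frac{\log k}{n}\Big)^{1/16}.$$

In the opposite direction, we have the following bounds.

**THEOREM 3** *For all $D\ge0$ and $q,k\ge1$, the gain $\Gamma(D,q,k)$ is at most each of*

$$\text{(a) } qk^{-2/q}+4q^{3/4},\qquad \text{(b) } C(q+\log k)k^{-2/q},\qquad \text{(c) } q-0.42\min(q,\lfloor\log_2k\rfloor).$$

By Theorems 2 and 3(c), *$q-\Gamma(D,q,k)=o(n)$ if and only if $\log k=o(n)$.* Section 3 gives the geometric preliminaries. We prove Theorems 1 and 2 in Section 4 and Theorem 3 in Section 5.

## 3. Geometry of the Complex Model

### 3.1. Gaussian Integrals

Identify $\mathbb C^M$ with $\mathbb R^{2M}$, and let $dx$ be $2D$-dimensional area on $V$ (counting measure if $D=0$). We use three classical facts (Federer 1965; Chirka 1989).

- $V$ is stationary: $\int_V\operatorname{div}_VX\,dx=0$ for every smooth, compactly supported vector field $X$, where $\operatorname{div}_V$ is the divergence along the tangent space.
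- The area of $V$ in any ball of radius $\rho$ is at most $k\pi^D\rho^{2D}/D!$. It is at least $\pi^D\rho^{2D}/D!$ if the center lies on $V$.
- The tangent cone at each point of $V$ is a complex cone of dimension $D$.

By the second fact, the first extends to fields with Gaussian decay.

For $s=(s_1,s_2)$, let $\Sigma_s$ multiply real parts by $s_1$ and imaginary parts by $s_2$. If $P$ is the orthogonal projection onto a complex subspace of dimension $l$, then

$$\operatorname{tr}(P\Sigma_s)=l(s_1+s_2).\tag{1}$$

Indeed, conjugating by multiplication by $i$ fixes $P$ and exchanges $s_1$ with $s_2$.

Let $W_s$ be a centered Gaussian vector with covariance $\Sigma_s$ and density $\gamma_s$. Define

$$p(z;s)=\int_V\gamma_s(z-x)\,dx,\qquad \Theta(z;s)=(4\pi^2s_1s_2)^{q/2}p(z;s),\qquad J(z)=\min_{x\in V}\|z-x\|^2 .$$

We write $\partial_1,\partial_2$ for derivatives with respect to the two variances.

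**PROPOSITION 1** *For all $z\in\mathbb C^M$ and $s_1,s_2,\sigma>0$,*

$$\Theta(z;s_1,s_2)\le k,\qquad \Theta(z;\sigma,\sigma)\ge e^{-J(z)/(2\sigma)}.\tag{2}$$

**Proof:** Let $\langle\cdot\rangle$ be the average over $x\in V$ with weight $w=\gamma_s(z-x)$. Put $\zeta=\nabla_x\log w=\Sigma_s^{-1}(z-x)$, with tangential and normal parts $\zeta^T$ and $\zeta^\perp$. Apply stationarity to $w$ times a constant vector, and then to $w\zeta$. With eq. (1), this gives

$$\langle\zeta^T\rangle=0,\qquad \langle\|\zeta^T\|^2\rangle=D(s_1^{-1}+s_2^{-1}).$$

Hence $\nabla_z\log\Theta=-\langle\zeta^\perp\rangle$, and

$$(\partial_1+\partial_2)\log\Theta=\tfrac12\langle\|\zeta\|^2\rangle-\tfrac D2(s_1^{-1}+s_2^{-1})=\tfrac12\langle\|\zeta^\perp\|^2\rangle\ge\tfrac12\|\nabla_z\log\Theta\|^2 .\tag{3}$$

Integrating the upper area bound over radii gives $\Theta(z;\sigma,\sigma)\le k$. Suppose, by symmetry, that $s_1\ge s_2$. By (3) and a comparison of integrands,

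$$\Theta(z;s)\le\Theta(z;s_1+\tau,s_2+\tau)\le k\Big(\frac{s_1+\tau}{s_2+\tau}\Big)^{D/2}.$$

Letting $\tau\to\infty$ proves the first claim.

For the second, fix $x\in V$ and put $v=(z-x)/\sigma$. By (3),

$$\frac{d}{d\tau}\log\Theta(x+\tau v;\tau,\tau)\ge\tfrac12\|\nabla_z\log\Theta\|^2+(v,\nabla_z\log\Theta)\ge-\tfrac12\|v\|^2 .$$

The lower area bound gives $\liminf_{\tau\to0}\Theta(x+\tau v;\tau,\tau)\ge1$. Integrate up to $\tau=\sigma$ and take $x$ nearest to $z$. □

**PROPOSITION 2** *For every $\bar a$ and $\beta>0$,*

$$E\,e^{-\beta J(\bar a+W_t)}\le k\,[(1+2\beta t_1)(1+2\beta t_2)]^{-q/2}.\tag{4}$$

*If $t_1=t_2=\tau$ and $2\beta\tau<1$, then also*

$$E\,e^{\beta(\|W_t\|^2-J(\bar a+W_t))}\le k\,(1-2\beta\tau)^{-D}.\tag{5}$$

**Proof:** Convolution of Gaussians gives

$$E\,p(\bar a+W_t;s)=p(\bar a;s+t).\tag{6}$$

With $\sigma=1/(2\beta)$, the second bound in (2) reads $e^{-\beta J}\le(2\pi\sigma)^qp(\,\cdot\,;\sigma,\sigma)$. Eq. (6) and the first bound in (2) now give (4).

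Multiplying $\gamma_t$ by $e^{\beta\|W\|^2}$ gives $(1-2\beta\tau)^{-M}$ times the Gaussian density of variance $\tau/(1-2\beta\tau)$. Applying (4) at that variance gives (5). □

### 3.2. Projection onto the Model

Let $\Pi(z)$ be a point of $V$ nearest to $z$. Almost everywhere, $\Pi$ is the gradient of the convex function $(\|z\|^2-J(z))/2$. Its distributional Jacobian $\nabla\Pi$ is therefore a positive semi-definite matrix of measures, whose absolutely continuous part is the pointwise Jacobian $A$. By the expectation of a measure, we mean the integral against it of the density of $z$.

Let $P$ be the projection onto the tangent space at $\Pi(z)$; the proof below shows that it exists almost everywhere. Let $B$ be the matrix obtained from $A$ by replacing every eigenvalue above 2 by 2.

**PROPOSITION 3** *Let $\bar a\in V$, $z=\bar a+W_t$, and $\Xi=E[\operatorname{tr}\nabla\Pi]-2D$. Then $\nabla\Pi-B$ is positive semi-definite, and*

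$$E\operatorname{tr}(\nabla\Pi-B)\le\Xi,\qquad E\|B-P\|_F^2\le3\,\Xi,\tag{7}$$

$$(\partial_1+\partial_2)E\,J=2q-\Xi.\tag{8}$$

*In particular, $\Xi\ge0$, and*

$$E\,J\le2q\tau\quad\text{if }t_1=t_2=\tau.\tag{9}$$

**Proof:** The vector $z-\Pi(z)$ has nonpositive inner product with the tangent cone at $\Pi(z)$. Since this cone is complex, the vector is orthogonal to it, and so lies in a complex subspace of dimension at most $q$. The singular points of $V$ have complex dimension at most $D-1$. Thus the semialgebraic set of those $z$ with a singular nearest point has real dimension at most $2M-2$.

Since $\Pi$ can be chosen semialgebraic, there is an open set of full measure on which it is smooth and $\Pi(z)$ is a regular point of $V$. There $(I-S)A=P$, where $S$ is the shape operator for the normal vector $z-\Pi(z)$.

On a complex manifold, $S$ anticommutes with $i$, so its eigenvalues form pairs $\pm\rho_j$, $j=1,\dots,D$. Hence $A$ vanishes on the normal space and has tangential eigenvalues $1/(1\mp\rho_j)$, with $0\le\rho_j<1$. It follows that $\Xi$ is the expected trace of the singular part of $\nabla\Pi$, plus

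$$E\sum_j\frac{2\rho_j^2}{1-\rho_j^2}.$$

Now (7) follows from the elementary inequalities

$$\frac1{1-\rho}-2\le\frac{2\rho^2}{1-\rho^2},\qquad \min\Big(\frac{\rho}{1-\rho},1\Big)^2+\Big(\frac\rho{1+\rho}\Big)^2\le5\rho^2 .$$

Eq. (8) is the heat equation, since $\frac12\Delta J=2M-\operatorname{tr}\nabla\Pi$. Integrating it from $t=0$ gives (9). □

## 4. Evaluation of the Gain

### 4.1. An Estimator for All Degrees

Let $Z'$ be a standard Gaussian vector in $\mathbb R^M$, independent of the data. Write $\nabla_1$ and $\Delta_1$ for the gradient and Laplacian in the real coordinates. Define

$$\hat a_\sigma=a+2\nabla_1\log p(a+iZ';\sigma,2),\qquad \hat a=\frac1{\sigma_*-2}\int_2^{\sigma_*}E[\hat a_\sigma\mid a]\,d\sigma,\tag{10}$$

where $\sigma_*=\frac43e^2k^{2/q}-1$.

**Proof of Theorem 1:** Put $z=a+iZ'$, which has the law of $\bar a+W_{(1,1)}$. Let $\ell(\sigma)=E\log p(z;\sigma,2)$.

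The area bounds give $\langle\|z-x\|^2\rangle=O(1+\|z\|^2)$, uniformly for $2\le\sigma\le\sigma_*$. So we may integrate by parts and differentiate under the expectation. Stein's identity and the equation $\Delta_1p=2\partial_1p$ give

$$E\|\hat a_\sigma-\bar a\|^2=M+4E\big[\Delta_1\log p+\|\nabla_1\log p\|^2\big]=M+4E\frac{\Delta_1p}{p}=M+8\ell'(\sigma).$$

By convexity,

$$E\|\hat a-\bar a\|^2\le M+8\,\frac{\ell(\sigma_*)-\ell(2)}{\sigma_*-2}.\tag{11}$$

The second bound in (2), together with (9), gives

$$\ell(2)\ge-\frac q2\log(16\pi^2)-\frac q2 .$$

Jensen's inequality, eq. (6) and the first bound in (2) give

$$\ell(\sigma_*)\le\log p(\bar a;\sigma_*+1,3)\le\log k-\frac q2\log\big(12\pi^2(\sigma_*+1)\big)=-\frac q2\log(16\pi^2)-q .$$

So the right-hand side of (11) is at most $M-4q/(\sigma_*-2)\le M-3e^{-2}qk^{-2/q}$. □

### 4.2. Choice of the Artificial Noise

For Theorem 2 we use the minimax theorem: in this Gaussian problem, the minimax risk is the supremum of the Bayes risks over finitely supported priors (Le Cam 1986). Fix such a prior for $\bar a$ on $V\cap\mathbb R^M$. In the rest of Section 4, all expectations, including $\Xi$, are also averaged over this prior.

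Let $\delta>0$ be less than a sufficiently small absolute constant, and suppose $\log k\le\delta^4n$. Put $\chi=1$ if $q\le D$, and $\chi=0$ otherwise. For $W=W_t$, define

$$U=(1-\chi)\|W\|^2-J(\bar a+W),\qquad \eta=\Pi(\bar a+W)-\bar a-\chi W .$$

Thus $\eta$ is the correction made by the projection if $\chi=1$, and its error if $\chi=0$. In both cases $\nabla U=2\eta$.

**LEMMA 1** *There is a $t\in[1,1+C\delta]^2$ for which*

$$\Xi\le C\delta n,\qquad \big|E\|\eta\|^2-2n\big|\le C\delta n,\tag{12}$$

*and, for $0<\beta\le1/8$,*

$$\log Ee^{\beta U}\le\beta EU+2\beta^2n+Cn(\delta^4+\beta\delta+\beta^3).\tag{13}$$

*If $\chi=1$, we also have $\partial_1EJ\ge q(1-C\delta)$.*

**Proof:** First let $\chi=1$, so that $n=q$. Write $f(t)=EJ$ and $\tau=\sqrt{t_1t_2}$. By (4) and Jensen's inequality, $\beta f\ge q\log(1+2\beta\tau)-\log k$. Taking $2\beta\tau=\delta^2$ gives

$$f(t)\ge2q\tau(1-2\delta^2).$$

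Hence $f(t)/\tau^{1-\delta}$ attains a minimum on $[1,\infty)^2$. By (9), this minimum is at most $2q$.

At a minimizer, $\tau^\delta\le(1-2\delta^2)^{-1}$. Therefore $t_j\le1+C\delta$ and $|f-2q|\le C\delta q$. Increasing either variance cannot decrease the ratio, so

$$\partial_jf\ge\frac{(1-\delta)f}{2t_j}\ge q(1-C\delta),\qquad j=1,2 .$$

Now (12) follows from (8) and $\|\eta\|^2=J$. Inequality (4) gives $\log Ee^{\beta U}\le\log k-q\log(1+2\beta)$, which implies (13).

Next let $\chi=0$, so that $n=D$, and take $t_1=t_2=\tau$. By (9), and by (5) with $2\beta\tau=\delta^2$,

$$2D\tau\le EU\le2D\tau(1+2\delta^2).$$

By (8), $dEU/d\tau=2D+\Xi$. The mean value theorem therefore gives a $\tau\in[1,1+\delta]$ with $\Xi\le8\delta D$.

Since $U=2(W,\eta)-\|\eta\|^2$, integration by parts gives $E\|\eta\|^2=2\tau(2D+\Xi)-EU$. This proves (12). Expanding the logarithm of (5) proves (13). □

### 4.3. Balance of Real and Imaginary Parts

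We now show that the real part of $\eta$ carries about half of its energy. If it did not, moving the noise along $\eta$, at different speeds in the real and imaginary directions, would contradict (13). The change of variables is of the kind used for transport inequalities (Talagrand 1996).

**LEMMA 2** *For the $t$ of Lemma 1, $E\|\operatorname{Re}\eta\|^2\le n(1+C\delta^{1/4})$.*

**Proof:** Put

$$x_1=E\|\operatorname{Re}\eta\|^2/n,\qquad x_2=E\|\operatorname{Im}\eta\|^2/n,\qquad \beta=\sqrt\delta .$$

Choose $b_1,b_2\in(0,2\beta]$, let $\Lambda=\Sigma_{(b_1,b_2)}$, and define $T(W)=W+\Lambda\eta$.

Since $\Pi$ is monotone and $\Lambda^{-1}-\chi I$ is positive definite, $\Lambda^{-1}T$ is strictly monotone. Hence $T$ is injective. Change variables on the open set where $T$ is smooth, discard the complement of its image, and apply Jensen's inequality:

$$\log Ee^{\beta U}\ge E\Big[\beta U(T(W))+\log\frac{\gamma_t(T(W))}{\gamma_t(W)}+\log\det\big(I+\Lambda(A-\chi I)\big)\Big].\tag{14}$$

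We bound the three terms in turn. Write $H=B-\chi I$.

First, $U+\chi\|W\|^2$ is convex, so

$$EU(T(W))\ge EU+2n\sum_jb_jx_j-C\beta^2n .$$

Second, integration by parts and (7) give

$$E(\Sigma_t^{-1}W,\Lambda\eta)=E\operatorname{tr}\Lambda(\nabla\Pi-\chi I)\le E\operatorname{tr}\Lambda H+2\beta\Xi .$$

Since $t_1,t_2\ge1$, it follows that

$$E\log\frac{\gamma_t(T(W))}{\gamma_t(W)}\ge-E\operatorname{tr}\Lambda H-\frac n2\sum_jb_j^2x_j-C\beta\delta n .$$

Third, replacing $A$ by $B$ can only decrease the determinant. The symmetric matrix $\Lambda^{1/2}H\Lambda^{1/2}$ has operator norm at most $4\beta$, and Frobenius norm at most $\|\Lambda H\|_F$. Thus

$$\log\det\big(I+\Lambda(A-\chi I)\big)\ge\operatorname{tr}\Lambda H-(\tfrac12+C\beta)\|\Lambda H\|_F^2 .$$

Up to sign, $P-\chi I$ is the projection onto a complex subspace of dimension $n$. By eq. (1), $\|\Lambda(P-\chi I)\|_F^2=n(b_1^2+b_2^2)$. Since $H=(P-\chi I)+(B-P)$, the bounds (7) and (12) give

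$$E\|\Lambda H\|_F^2\le n(b_1^2+b_2^2)+C\beta^2\sqrt\delta\,n .$$

Substitute these bounds into (14). The terms $E\operatorname{tr}\Lambda H$ cancel. Comparing with (13), we obtain

$$\sum_j\Big(2\beta b_jx_j-\tfrac12b_j^2(x_j+1)\Big)\le2\beta^2(1+C\sqrt\delta).$$

Let $b_j$ tend to $2\beta x_j/(x_j+1)$. Then $\sum_jx_j^2/(x_j+1)\le1+C\sqrt\delta$. Finally,

$$\frac{x^2}{x+1}=\frac12+\frac34(x-1)+\frac{(x-1)^2}{4(x+1)},$$

and $|x_1+x_2-2|\le C\delta$ by (12). Hence $(x_1-1)^2\le C\sqrt\delta$. □

**Proof of Theorem 2:** Add independent Gaussian noise to $a$, so that the result $z$ has the law of $\bar a+W_t$. This is possible because $t_1\ge1$.

If $\chi=0$, use the estimator $\operatorname{Re}\Pi(z)$. Its error is $\operatorname{Re}\eta$, so its average risk is at most $D+Cn\delta^{1/4}$.

If $\chi=1$, use $a+\operatorname{Re}(\Pi(z)-z)$, whose error is $Z+\operatorname{Re}\eta$. Integration by parts gives $E(Z,\operatorname{Re}\eta)=-\partial_1EJ$. By Lemmas 1 and 2, the average risk is

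$$M-2\partial_1EJ+E\|\operatorname{Re}\eta\|^2\le M-q+Cn\delta^{1/4}=D+Cn\delta^{1/4}.$$

Averaging either estimator over the added noise cannot increase its risk. The prior was arbitrary, so the minimax risk obeys the same bound. Take $\delta=(\log k/n)^{1/4}$, or let $\delta\to0$ if $k=1$. □

## 5. Models with Small Gain

**Proof of Theorem 3:** Take $V=\mathbb C^D\times K$, where $K\subset\mathbb R^q$ has at most $k$ points. A diffuse Gaussian prior on $\mathbb R^D$ has Bayes risk arbitrarily close to $D$. Hence $\Gamma(V)\le q-R$, where $R$ is the Bayes risk of any prior on $K$. Bayes risks add over independent coordinates.

(a) We use a random codebook, as in Han and Verdú (1993). Put $\theta=2q^{-1/4}$, and define $v$ by $1+(1+\theta)v=k^{2/q}$. Draw $k$ points independently from $N(0,vI_q)$, and let $X$ be uniform on them. Let $\mathcal I(\tau)$ be the mutual information between $X$ and $\sqrt\tau X+Z$, averaged over the points. The Gaussian capacity bound gives $\mathcal I(1)\le\frac q2\log(1+v)$.

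At $\tau=1+\theta$, let $\iota$ be the information density for a Gaussian input of variance $v$. It has mean $\log k$ and variance at most $q$. Jensen's inequality over the $k-1$ unused points gives

$$\mathcal I(1+\theta)\ge-E\log(k^{-1}+e^{-\iota})\ge E\min(\log k,\iota)-\log2\ge\log k-2\sqrt q .$$

Now $2\mathcal I'(\tau)$ is the averaged Bayes risk at signal-to-noise ratio $\tau$, and it is nonincreasing (Guo et al. 2005). So some choice of points has

$$R\ge\frac2\theta\big(\mathcal I(1+\theta)-\mathcal I(1)\big)\ge\frac{q(1-k^{-2/q})}{1+\theta}-\frac{4\sqrt q}\theta\ge q-qk^{-2/q}-4q^{3/4}.$$

(b) It suffices to find a prior on at most $\nu$ points of $\mathbb R$ with $1-R\le C\nu^{-2}\log(2\nu)$. We then take $q$ copies with $\nu=\lfloor k^{1/q}\rfloor$. We may assume that $\nu$ is large.

If $f$ is the density of the observation, then $1-R$ is its Fisher information (Brown 1971). This equals $\sup_g\int(2g'-g^2)f$, and the supremum is attained at $g=-f'/f$.

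Fix a smooth density $w_0$, supported in $(-1,1)$, with finite Fisher information. Put

$$h=\frac1{2\sqrt{\log\nu}},\qquad L=\frac{\nu h}2,\qquad w(x)=\frac{w_0(x/L)}L .$$

Give the points $jh$, $j\in\mathbb Z$, probabilities proportional to $w(jh)$. Let $\tilde f$ be the convolution of $w$ with the standard Gaussian density $\varphi$.

At frequency $2\pi l/h$, $l\ne0$, the Fourier transform of $w(\cdot)\varphi(y-\cdot)$ is $O\big(e^{-\pi^2l^2/(2h^2)}+(\nu|l|)^{-20}\big)$, uniformly in $y$. Poisson summation, applied also to the normalizing sum, gives $\sup|f-\tilde f|\le C\nu^{-10}$.

For $g=-f'/f$, the posterior mean is $y-g$ and the posterior variance is $1-g'$. Hence $|2g'-g^2|\le C(L^2+y^2)$. Both densities are at most $\varphi(|y|-L)$ for $|y|\ge2L$. The Fisher information of $\tilde f$ is at most that of $w$, so

$$1-R\le\frac C{L^2}+C\int(L^2+y^2)|f-\tilde f|\,dy\le\frac{C\log\nu}{\nu^2}.$$

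(c) For the uniform prior on $\{-1,1\}$, the observation has density $e^{-1/2}\varphi(y)\cosh y$, and the posterior variance is $\operatorname{sech}^2y$. Since $\cosh y\le e^{y^2/2}$,

$$R=e^{-1/2}\int\varphi(y)\operatorname{sech}y\,dy\ge(2e)^{-1/2}>0.42 .\tag{15}$$

Use this prior in $\min(q,\lfloor\log_2k\rfloor)$ coordinates, and set the others to zero. □

## 6. Application to Geometric Fitting

Suppose that $N$ true points in $\mathbb R^m$ satisfy

$$F^{(j)}(\bar a_\alpha,u)=0,\qquad j=1,\dots,r,\quad\alpha=1,\dots,N .\tag{16}$$

The unknown parameter $u$ lies in an irreducible projective variety $\mathcal U$ of dimension $n'$. Each $F^{(j)}$ is homogeneous of degree $b$ in $u$ and has degree at most $\kappa_j$ in the point, where $\kappa_j\ge1$. Assume that for each $u\in\mathcal U$, the complex solution set in $\mathbb C^m$ has dimension at most $d=m-r$. Put $\kappa=\kappa_1\cdots\kappa_r$.

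**THEOREM 4** *Under these assumptions, with Gaussian noise of known level, there is an estimator such that for all $u$ and all true points satisfying (16),*

$$\frac1{N\epsilon^2}\sum_{\alpha=1}^NE\|\hat a_\alpha-\bar a_\alpha\|^2\le m-\frac3{e^2}\,r\kappa^{-2/r}+o(1)\qquad(N\to\infty).$$

*The $o(1)$ term does not depend on $\epsilon$, on $u$ or on the points.*

**Proof:** Let $rN>n'$. The complex solutions of (16) in $\mathcal U\times\mathbb C^{mN}$ have pure dimension $D=dN+n'$. Project each component to $\mathbb C^{mN}$ and take its closure.

Consider the images of dimension $D-j$, where $0\le j\le n'$. Impose $D-j$ generic affine equations on the points and $j$ generic linear equations on $u$. This leaves finitely many solutions, and their number is at least the total degree of these images. By the bihomogeneous Bézout bound (Fulton 1998, Ch. 12), it is at most

$$\deg\mathcal U\binom{rN}{n'-j}b^{n'-j}\kappa^N .$$

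An image of dimension less than $D$ lies in a cylinder of dimension $D$ and no larger degree. Summing over $j$, we see that all configurations lie on one algebraic model with

$$q=rN-n',\qquad k\le\deg\mathcal U\,(1+brN)^{n'}\kappa^N .$$

Apply Theorem 1. □

*Example 3.* For plane curves of degree at most $\kappa$, the gain per point is at least $0.4/\kappa^2$ for large $N$. It is at most $C\log(2\kappa)/\kappa^2$, as we see by placing the points on $\kappa$ parallel lines with the prior of Theorem 3(b). The first order count gives a gain per point tending to 1 for every fixed $\kappa$.

*Example 4.* For conics, (15) proves the claim of Example 1. With Theorem 4, the best worst-case squared error per point lies between $1.42\epsilon^2$ and $1.9\epsilon^2$ for large $N$.

*Example 5.* For the epipolar equation, $m=4$, $r=1$ and $\kappa=2$, and $\mathcal U$ is the variety of essential or fundamental matrices. For large $N$, a single estimator gains at least $0.1$ per correspondence. This includes planar scenes, critical surfaces, pure rotations and points at the epipoles.

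## 7. Concluding Remarks

### 7.1. Summary

Under Gaussian noise of known covariance, a correct algebraic model of codimension $q$ and degree $k$ can always be used to lower the expected residual by $0.4\,qk^{-2/q}$. Parallel flats show that this discount is necessary, up to a logarithmic factor. The dimension count behind the geometric AIC is asymptotically attainable on all models of a given dimension, codimension and degree exactly when the log-degree is small compared with both the dimension and the codimension. Conic fitting already falls outside this range, and the count fails there.

### 7.2. Remaining Issues

We do not know whether Theorem 1 holds with constant 1, or whether the logarithm in Theorem 3(b) is needed uniformly in $D$. The exponent $1/16$ in Theorem 2 is unlikely to be optimal.

Our results evaluate a model that is assumed correct. They do not give a rule for selecting among incorrect models, and they do not cover an unknown noise level. Finally, the estimator (10) requires integration over a complex variety, and we make no claim about its computational cost.
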